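# Enclosure of solutions for almost linear complementarity problems with a P-matrix and without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We enclose the solution of the complementarity problem $x\ge0$, $l(x)\ge0$, $x^Tl(x)=0$ with $l(x)=Mx+\Phi(x)$, for every P-matrix $M$ and every continuous increasing diagonal mapping $\Phi$. The convergence theorem of Alefeld and Wang requires an H-matrix and interval bounds for $\Phi'$. Our method needs only $M$, values of $\Phi$ and a positive lower bound for the P-matrix constant of $M$. In exact real arithmetic the enclosures reach diameter $\varepsilon$ after $O(\min\{\sqrt n(1+\kappa),\,n\sqrt{1+\kappa}\}L)$ steps, each of cost polynomial in $n$ and $L$. Here $\kappa$ is the handicap of $M$, and $L$ is logarithmic in $1/\varepsilon$ and in the data. No smoothness or growth constant of $\Phi$ enters. With a larger polynomial in $n$ and $L$, the handicap can be replaced by its infimum over all row scalings.

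**Mathematics Subject Classification:** 90C33, 65G20, 65K15, 65Y20

**Keywords:** Almost linear complementarity problem, enclosure of solutions, P-matrix, H-matrix, handicap, path following, complexity.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, and let $\Phi(x)=(\varphi_i(x_i))$ be a diagonal mapping with increasing (not necessarily strictly increasing) components $\varphi_i:[0,\infty)\to\mathbb R$. For the almost linear mapping $l(x)=Mx+\Phi(x)$ we look for a vector $x$ with

$$x\ge0,\qquad l(x)\ge0,\qquad x^Tl(x)=0. \tag{1}$$

Alefeld and Wang [2] enclose a solution by the iteration

$$\begin{aligned}[x^{k+1}]&=\Gamma([x^k])\cap[x^k],\\ \Gamma([x])&=\max\{0,\ x-\Delta l(x)+(I-\Delta(M+[\Phi_1',\Phi_2']))([x]-x)\}.\end{aligned} \tag{2}$$

Here $x$ is the midpoint of $[x]$, the diagonal interval matrix $[\Phi_1',\Phi_2']\ge0$ encloses $\Phi'$ on $[x^0]$, and $\Delta=(\operatorname{diag}(M_{ii})+\Phi_2')^{-1}$. Their main result is as follows.

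**Theorem 1** ([2, theorem 2]) *Let $M$ be an H-matrix with positive diagonal, and let the derivative of $\Phi$ exist and have an interval evaluation. If $\Gamma([x^0])\subseteq[x^0]$, then the iterates (2) contain a solution of (1) and converge to it.*

This theorem has three limitations. It covers only part of the matrices for which (1) is uniquely solvable. It excludes functions as simple as $\sqrt t$. Finally, the convergence can be arbitrarily slow, even for $n=2$ (example 1).

We address all three with a different iteration. Theorem 2 gives convergent enclosures for all P-matrices and all continuous increasing $\Phi$, provided that a positive lower bound for the P-matrix constant is supplied. In exact arithmetic they reach diameter $\varepsilon$ after

$$O\big(\min\{\sqrt n\,(1+\kappa),\ n\sqrt{1+\kappa}\,\}\,L\big) \tag{3}$$

steps, with one matrix factorization per step. Here $\kappa$ is the handicap of $M$, which need not be known, and $L$ is the logarithm in (17). For the matrices of theorem 1 an explicit row scaling gives $\kappa=0$ (theorem 3). For the others a good scaling can be found during the computation (theorem 4).

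Further error bounds for (1) under H-matrix assumptions are given in [3] and [4]. The closest complexity results concern constant $\Phi$, that is, the linear complementarity problem. For it, Kojima, Megiddo, Noma and Yoshise [11] halve the complementarity gap in $O(\sqrt n(1+\kappa))$ steps. Ma, Végh and Vladu [14] recently obtained $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$. E.-Nagy and Végh [8] replaced $\kappa$ by its infimum over row scalings, at the price of polynomial factors. Per halving of the path parameter, our method needs no more factorizations, in order of magnitude, than [14] needs Newton steps in the linear case. Each factorization is, however, used $O(\log(2+\kappa))$ times.

For nonlinear mappings, the polynomial interior point bounds of [10] and [17] assume smoothness conditions related to the scaled Lipschitz condition, and they depend on the constants in these conditions. If $l$ is a monotone operator, the ellipsoid method is available [13]. For general P-matrices we know of no earlier bound on the arithmetic cost that is polynomial in $n$, $\kappa$ and $L$ for all continuous increasing $\Phi$.

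Several ingredients come from earlier work. We smooth each $\varphi_i$ by taking the mean of a log-concave density, as is done for the entropic barrier [5], [1]. Successively refined piecewise models of separable functions are used in [9]. The idea of analysing Newton steps with Rump's cycle theorem is due to [14].

## 2 Preliminaries and Notation

We write $[x]$ for an interval vector, $d([x])$ for the vector of its diameters, and $\mathbf 1=(1,\dots,1)^T$. Quotients and absolute values of vectors are taken componentwise. The Frobenius norm is $\|\cdot\|_F$, and $t_+=\max\{0,t\}$.

Computations are exact. Arithmetic operations, comparisons, square roots, exponentials and logarithms have unit cost. Rounding errors are not analysed. All constants in $O(\cdot)$ are absolute.

A matrix $M$ is a P-matrix if all its principal minors are positive. Equivalently (see [7], [15]), there is a $c>0$ with

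$$\max_i z_i(Mz)_i\ge c\|z\|_\infty^2\qquad\text{for all } z. \tag{4}$$

The largest such $c$ is the P-matrix constant. The handicap of $M$ is the least $\kappa\ge0$ with

$$z^TMz+4\kappa\sum_i\big(z_i(Mz)_i\big)_+\ge0\qquad\text{for all } z. \tag{5}$$

We put $\chi=\sqrt{1+2\kappa}$. If $D$ is a positive diagonal matrix, then $DMD$ is a P-matrix with the same handicap. From (4) we get

$$c\le\|M\|_\infty,\qquad 4\kappa\le n\|M\|_\infty/c. \tag{6}$$

The comparison matrix $\langle M\rangle$ has the entries $|M_{ii}|$ and $-|M_{ij}|$, $i\ne j$. If it has a nonnegative inverse, $M$ is an H-matrix.

Two published results will be used. The first is due to Rump [18], [19]; see also [14, theorem 2.10]. For a real square matrix $B$, let $\rho^S(B)$ be the largest modulus of a real eigenvalue of a matrix $SB$, where $S$ is diagonal with entries $\pm1$. Then

$$|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ki_1}|\le\big((3+2\sqrt2)\rho^S(B)\big)^k \tag{7}$$

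for distinct indices $i_1,\dots,i_k$. A closed walk splits into cycles, so (7) also holds with repeated indices.

The second is [12, lemma 5.17]. A real random variable $Z$ with a log-concave density and $\mathbb EZ^2=1$ satisfies $\mathbb P(|Z|>t)\le e^{1-t}$. Integration and the Cauchy–Schwarz inequality give

$$\mathbb EZ^4\le24e<81,\qquad|\mathbb EZ^3|\le9. \tag{8}$$

## 3 Results

Let $M$ be a P-matrix, let $c>0$ satisfy (4), and let $\Phi$ be continuous and increasing. Let $R>0$ be an upper bound for the components of the solution; theorem 2 provides one. Put

$$K=\|M\|_\infty R,\qquad\psi_i=\max\{-K,\min\{K,\varphi_i\}\},\qquad\mu=\mu(s)=2KR\,2^{-s}\quad(s\in\mathbb R). \tag{9}$$

We first smooth a single component and omit its index.

For an integer $\ell$ we bisect $[0,R]$ recursively. An interval $[a,b]$ is bisected exactly if its *area* $(b-a)(\psi(b)-\psi(a))$ exceeds $\mu(\ell)$. The resulting tree has depth at most $\ell_+$. Its leaves are the *cells* of level $\ell$. Each half of an interval has at most half its area, so a cell is bisected at most once in passing to level $\ell+1$.

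Let $\psi^\ell=\psi(a)$ on each cell $[a,b)$, and let

$$\psi^s=(\ell+1-s)\psi^\ell+(s-\ell)\psi^{\ell+1}\qquad(\ell\le s\le\ell+1).$$

This is an increasing step function. On each cell $[a,b)$ of level $\ell$ it takes at most two values, and

$$\psi(a)\le\psi^s\le\psi(b),\qquad(b-a)(\psi(b)-\psi(a))\le2\mu(s). \tag{10}$$

For $y\in\mathbb R$ let $X$ be a random variable on $[0,R]$ with density proportional to $e^{-U}$, where

$$U(t)=\frac1\mu\int_0^t(\psi^s(\tau)-y)\,d\tau. \tag{11}$$

The function $U$ is convex. Let $m(y,s)$ and $\sigma(y,s)>0$ be the mean and the standard deviation of $X$. For a vector $y$ these are formed componentwise. We omit $s$ when it is fixed. Probability serves only as notation, and the method is deterministic.

The tree may be exponentially large, but only a small part of it is ever built. For $0<\theta<1$, lemma 2 computes $\tilde m$ and $\tilde\sigma>0$ with

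$$|\tilde m-m|\le\theta\sigma,\qquad|\tilde\sigma^2-\sigma^2|\le\theta\sigma^2. \tag{12}$$

The method follows the solutions of $x=m(-Mx,s)$ as $s$ increases. It begins with $[x^0]=[0,R]^n$ and $\nu=16$. A *run* with parameter $\nu=2^N$ uses

$$\beta=\min\{\nu,\sqrt n\},\qquad\delta=\frac1{\nu\beta},\qquad\alpha=\frac\delta{\sqrt n},\qquad\theta=\frac\alpha\nu. \tag{13}$$

Thus $\alpha\le\delta\le1/16$ and $\theta\le1/256$. The run starts from $x=\frac R2\mathbf 1$, $s=\log_2\theta$, and repeats the following *step*.

(a) Replace $s$ by $s+\alpha$. Put $\Sigma=\operatorname{diag}\tilde\sigma(-Mx)$ and $\Lambda=\mu\Sigma^{-2}$, and factorize $M+\Lambda$.

(b) With $z^0=x$, solve

$$(M+\Lambda)(z^{j+1}-z^j)=\Lambda\big(\tilde m(-Mz^j)-z^j\big),\qquad j=0,\dots,N-1, \tag{14}$$

and replace $x$ by $z^N$.

(c) If

$$\left\|\frac{x-\tilde m(-Mx)}{\tilde\sigma(-Mx)}\right\|_2\le\delta, \tag{15}$$

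accept the step and set

$$[x^{k+1}]=[x^k]\cap\Big(x+\sqrt{6\mu/c}\;[-\mathbf 1,\mathbf 1]\Big). \tag{16}$$

Otherwise reject it, set $[x^{k+1}]=[x^k]$, and start a new run with parameter $2\nu$.

**Theorem 2** *Let $M$ be a P-matrix with handicap $\kappa$, let $c>0$ satisfy (4), and let $\Phi$ be diagonal, continuous and increasing. Then (1) has exactly one solution $x^*$, and*

$$\|x^*\|_\infty\le R_0:=\|\max\{0,-\Phi(0)\}\|_\infty/c.$$

*For every positive $R\ge\|x^*\|_\infty$ the method is well defined, $x^*\in[x^{k+1}]\subseteq[x^k]$ for all $k$, and $\lim[x^k]=x^*$. Let $0<\varepsilon\le R$ and*

$$L=\log_2\frac{2n\|M\|_\infty R}{c\,\varepsilon}. \tag{17}$$

*Then the number of steps until $d([x^k])\le\varepsilon\mathbf 1$ is bounded by (3). Each of these steps needs one factorization and $O(\log(2+\kappa))$ solves with it. In addition it needs $O(L^{3/2}\log(2+\kappa))$ values of each $\varphi_i$ and $O((n^2+nL^{3/2})\log(2+\kappa))$ operations.*

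The proof uses five lemmas. The first shows that the smoothing is regular, with constants independent of $\varphi$. Let $t_0$ minimize $U$, and put $V=U-U(t_0)$.

**Lemma 1** *For all $y$, $s$ and $\xi\in[0,R]$,*

$$\mathbb Ee^{V(X)/2}\le2,\qquad\mathbb E\big[(X-\xi)(\psi^s(X)-y)\big]\le\mu, \tag{18}$$

$$\partial_ym=\sigma^2/\mu,\qquad|\partial_y(1/\sigma)|\le5/\mu. \tag{19}$$

*The functions $m$ and $\sigma$ are continuous in $s$, and for $s\notin\mathbb Z$*

$$|\partial_sm|\le7\sigma,\qquad|\partial_s\sigma|\le32\sigma. \tag{20}$$

**Proof** Convexity gives $V((t+t_0)/2)\le V(t)/2$. Hence $\int_0^Re^{-V/2}\le2\int_0^Re^{-V}$, which is the first part of (18). If $f$ is the density of $X$, integration by parts gives the second part:

$$\mathbb E[(X-\xi)U'(X)]=1-(R-\xi)f(R)-\xi f(0)\le1.$$

Differentiation under the integral yields $\partial_ym=\sigma^2/\mu$ and $\partial_y\sigma^2=\mathbb E(X-m)^3/\mu$. Now (19) follows from (8), applied to $Z=(X-m)/\sigma$.

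For $\ell<s<\ell+1$ we have

$$\partial_sU=U\ln2+H/\mu,\qquad H(t)=\int_0^t(\psi^{\ell+1}-\psi^\ell).$$

Since $e^{V/2}\ge1+V^2/8$, (18) gives $\operatorname{Var}U(X)\le8$.

The function $H$ increases, and its increase over a cell of level $\ell$ is at most the area of the cell. Let $t<t'$. The cells containing $t$ and $t'$ contribute at most $4\mu$ to $H(t')-H(t)$. Let the cells strictly between them have lengths $h_j$ and $\psi$-increments $k_j$. By (10) and the Cauchy–Schwarz inequality,

$$\sum h_jk_j\le\sqrt{2\mu}\sum\sqrt{h_jk_j}\le\sqrt{2\mu\,(t'-t)(\psi^s(t')-\psi^s(t))}.$$

Therefore

$$(H(t')-H(t))^2\le32\mu^2+4\mu\,(t'-t)(\psi^s(t')-\psi^s(t)).$$

Insert two independent copies of $X$ and use (18) with $\xi=m$. This gives

$$\operatorname{Var}H(X)\le16\mu^2+4\mu\operatorname{Cov}(X,\psi^s(X))\le20\mu^2.$$

So the standard deviation of $\partial_sU(X)$ is at most $\sqrt8\ln2+\sqrt{20}<7$. Finally,

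$$\partial_sm=-\operatorname{Cov}(X,\partial_sU(X)),\qquad\partial_s\sigma^2=-\operatorname{Cov}((X-m)^2,\partial_sU(X)).$$

By the Cauchy–Schwarz inequality and (8), their moduli are at most $7\sigma$ and $63\sigma^2$. □

**Lemma 2** *For all $y$, $s$ and $0<\theta<1$, numbers satisfying (12) can be computed with $O\big((1+s_+)\sqrt{\log(2/\theta)}\big)$ operations and values of $\varphi$.*

**Proof** Let $\ell=\lfloor s\rfloor$ and $T=2\ln(200/\theta^2)$. Descend the tree of level $\ell$, going left exactly if $\psi\ge y$ at the midpoint. By (10), $U$ decreases to the left of the cell reached and increases to the right of it. So we find a minimizer $t_0$ in this cell.

From there traverse the cells to the right, accumulating $V$, until $V>T$ at the end of a cell or $R$ is reached. Proceed likewise to the left. The union $J$ of the visited cells contains the interval $J_0=\{V\le T\}$. Let $\tilde m$ and $\tilde\sigma^2$ be the mean and variance of $X$ conditioned on $J$. As $V$ has at most two linear pieces per cell, the required integrals cost $O(1)$ operations per cell.

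By (18), $p=\mathbb P(X\notin J)\le2e^{-T/2}=\theta^2/100$. For $Z=(X-m)/\sigma$, the Cauchy–Schwarz inequality and (8) give

$$|\mathbb E[Z;X\notin J]|\le\theta/10,\qquad\mathbb E[Z^2;X\notin J]\le9\theta/10.$$

Hence $|\tilde m-m|\le\theta\sigma/9$ and

$$1-\tfrac9{10}\theta-\tfrac1{81}\theta^2\le\tilde\sigma^2/\sigma^2\le1/(1-p).$$

This proves (12).

Every visited node of the tree meets $J_0$. It therefore suffices to count the bisected intervals that meet $J_0$. Fix their length $h$. At most six of them contain $t_0$ or an endpoint of $J_0$. The others lie in $J_0$, on one side of $t_0$.

Let $I_1,\dots,I_q$ be those on the right, in increasing order. Across each of them $\psi$ increases by more than $\mu(\ell)/h\ge\mu/h$. Since $\psi^s\ge y$ on $I_1$, (10) gives $\psi^s\ge y+(j-2)\mu/h$ on $I_j$ for $j\ge2$. Thus $V$ increases by at least $j-2$ across $I_j$, and $(q-1)(q-2)/2\le T$. The left side is symmetric. So there are $O(\sqrt T)$ intervals of each length, and there are at most $\ell_+$ lengths. □

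The next lemma is the verification result. It does not involve $\kappa$.

**Lemma 3** *Let $x^*\in[0,R]^n$ solve (1). If $x\in\mathbb R^n$ satisfies $|x-m(-Mx)|\le\sigma(-Mx)/7$, then $\|x-x^*\|_\infty^2\le6\mu/c$.*

**Proof** Fix $i$, and put $\xi=x_i^*$ and $\eta=-(Mx^*)_i$. As $|\eta|\le K$, (1) implies $\psi(\xi)\ge\eta$, with equality if $\xi>0$. We claim that

$$(t-\xi)(\psi^s(t)-\eta)\ge-2\mu\qquad(0\le t<R).$$

If $\xi$ is not interior to the cell of $t$, the product is nonnegative by (10). Otherwise $\eta=\psi(\xi)$, and the modulus of the product is at most the area of the cell. This proves the claim. Taking expectations and subtracting from (18), we obtain

$$(m(y)-\xi)(\eta-y)\le3\mu\qquad\text{for all }y\in\mathbb R. \tag{21}$$

Now let $y=-(Mx)_i$ and $\sigma=\sigma(y)$. We show that $(x_i-\xi)(\eta-y)\le6\mu$. Assume that both factors are positive; the case of two negative factors is symmetric.

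If $\sigma(\eta-y)\le\mu$, then (21) gives the bound $3\mu+\mu/7$. Otherwise put $y'=y+\mu/(2\sigma)$, so that $\eta-y\le2(\eta-y')$. By (19),

$$m(y')-m(y)\ge\sigma\int_0^{1/2}\frac{dv}{(1+5v)^2}=\frac\sigma7.$$

Thus $x_i\le m(y')$, and (21) at $y'$ gives the bound $6\mu$.

Since $\eta-y=(M(x-x^*))_i$, the assertion follows from (4). □

Let $\mathcal Q(M)$ be the set of matrices $Q=A(I+A)^{-1}$, where $A=DMD$ and $D$ is positive diagonal. The following lemma is a variant of the argument in [14].

**Lemma 4** *Let $Q\in\mathcal Q(M)$ and $\|a\|_2=\|b\|_2=1$. The product of the $|Q_{ij}|$ along a closed walk of length $k$ is at most $12^k$, and*

$$|(a^TQ)_{i_k}Q_{i_ki_{k-1}}\cdots Q_{i_2i_1}(Qb)_{i_1}|\le2\chi\,12^{k+1} \tag{22}$$

*for all indices $i_1,\dots,i_k$. Moreover, with $\gamma=24\chi$ and any $\beta\ge\min\{\chi,\sqrt n\}$,*

$$\|QE_kQ\cdots E_1Q\|_2\le\gamma\prod_{j=1}^k\big(12\beta\|E_j\|_F\big)\quad\text{for all }k\ge0\text{ and all diagonal }E_j. \tag{23}$$

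**Proof** Suppose that $u=Q(r+Eu)$, where $E$ is diagonal and $|E_{ii}|\le1/2$. Put $p=(I+A)^{-1}(r+Eu)$ and $g_i=1-E_{ii}$. Then $u=Ap$ and $p_i+g_iu_i=r_i$, so that

$$r_i^2/g_i=p_i^2/g_i+2p_iu_i+g_iu_i^2\ge4p_iu_i.$$

By (5) for $A$, we have $p^Tu\ge-\kappa\sum r_i^2/g_i$. Hence $\sum g_iu_i^2\le\chi^2\sum r_i^2/g_i$. It follows that $\|u\|_2\le2\chi\|r\|_2$ and, taking $E=0$, that $\|Q\|_2\le\chi$.

Consider the bordered matrix

$$B=\begin{pmatrix}Q&Qb\\a^TQ/(2\chi)&a^TQb/(2\chi)\end{pmatrix}.$$

Suppose that $(v,v_0)$ is a real eigenvector of some $SB$ for an eigenvalue of modulus at least 2. Put $u=Q(v+v_0b)$. Then $v=Eu$ with $E$ as above, and $|v_0|\le\|u\|_2/(4\chi)$. So $\|u\|_2\le2\chi|v_0|\le\|u\|_2/2$. This forces $u=0$ and $(v,v_0)=0$, a contradiction.

Thus $\rho^S(B)<2$. By (7), closed walks of length $k$ in $B$ have products of modulus at most $12^k$. Walks that avoid the last index give the first assertion, and walks that pass through it once give (22).

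Expand $a^TQE_kQ\cdots E_1Qb$ as a sum over $i_1,\dots,i_k$, and use (22) and $\sum_i|(E_j)_{ii}|\le\sqrt n\|E_j\|_F$. This gives (23) for $\beta=\sqrt n$ and $k\ge1$. For $k=0$, and for $\beta=\chi$, it follows from $\|Q\|_2\le\chi$. □

With a step we associate $A=\Sigma M\Sigma/\mu$ and $Q=A(I+A)^{-1}\in\mathcal Q(M)$.

**Lemma 5** *At the start of a run and after every accepted step,*

$$\left\|\frac{x-m(-Mx,s)}{\sigma(-Mx,s)}\right\|_2\le2\delta. \tag{24}$$

*A step is accepted if its matrix $Q$ satisfies (23) with the $\beta$ of the run and with some $\gamma$ such that $1\le\gamma\le2^{-16}\nu$.*

**Proof** At the start, $U$ varies by at most $2KR/\mu=\theta$. The density therefore lies between $e^{-\theta}/R$ and $e^\theta/R$. Hence $|m_i-R/2|\le(e^\theta-1)R/4$ and $\sigma_i^2\ge e^{-\theta}R^2/12$. So each component in (24) has modulus at most $\theta$, and $\theta\sqrt n\le\delta$. After an accepted step, (12) and (15) bound the norm by $\sqrt{1+\theta}\,\delta+\theta\sqrt n\le2\delta$.

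Now consider a step, and let $s$ and $\mu$ have their new values. Put

$$y^j=-Mz^j,\qquad r^j=\Sigma^{-1}(z^j-\tilde m(y^j)),\qquad u^j=\Sigma(y^{j+1}-y^j)/\mu.$$

By (20), the increase of $s$ changes each $\sigma_i$ by a factor of at most $e^{32\alpha}\le e^2$. It raises the norm in (24) to at most $e^2(2\delta+7\alpha\sqrt n)=9e^2\delta$. With (12) we get $\|r^0\|_2\le70\delta$.

Equation (14) says that $u^j=Qr^j$ and $z^{j+1}-z^j=\Sigma(u^j-r^j)$. By (19) and the mean value theorem,

$$r^{j+1}=E_ju^j+b^j,\qquad E_j=\operatorname{diag}\big(1-\sigma_i(\zeta_i)^2/\Sigma_{ii}^2\big). \tag{25}$$

Here $\zeta_i$ lies between $y_i^j$ and $y_i^{j+1}$, and

$$b^j=\Sigma^{-1}\big((\tilde m-m)(y^j)-(\tilde m-m)(y^{j+1})\big).$$

We prove by induction that, for $0\le j<N$,

$$\|E_j\|_F\le\frac1{24\beta},\qquad\|b^j\|_2\le\frac{3\delta}\nu. \tag{26}$$

Assume (26) for all indices below $j$. Expanding (25) and applying (23) to each term gives

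$$\|u^q\|_2\le\gamma\delta\,(70\cdot2^{-q}+6/\nu),\qquad0\le q\le j. \tag{27}$$

Since $N\le\nu$, the vector $w=|u^0|+\dots+|u^j|$ satisfies $\|w\|_2\le146\gamma\delta$. Note also that $\gamma\delta\le2^{-16}/\beta$. Every $\zeta$ in the convex hull of $y_i^0,\dots,y_i^{j+1}$ satisfies $|\zeta-y_i^0|\le\mu w_i/\Sigma_{ii}$. So (12) and (19) give

$$|\Sigma_{ii}/\sigma_i(\zeta)-1|\le\theta+5w_i\le1/10. \tag{28}$$

It follows that $|b_i^j|\le3\theta$ and $|(E_j)_{ii}|\le3\theta+15w_i$. Therefore $\|b^j\|_2\le3\delta/\nu$ and

$$\|E_j\|_F\le3\delta/\nu+2190\gamma\delta\le2193\gamma\delta\le1/(24\beta).$$

This proves (26).

As $2^N=\nu$, (25)–(27) now yield

$$\|r^N\|_2\le\frac{146\gamma\delta}{24\nu}+\frac{3\delta}\nu\le\frac\delta2.$$

By (12) and (28), $\Sigma_{ii}\le2\tilde\sigma_i(y_i^N)$. Hence (15) holds. □

**Proof of theorem 2** By Brouwer's theorem, the mapping that projects $x-l(x)$ onto $[0,R_0+1]^n$ has a fixed point $x$ in this cube. It satisfies $x_il_i(x)\le0$, so that

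$$x_i(Mx)_i\le-x_i\varphi_i(0)\le cR_0\|x\|_\infty\qquad\text{for all }i.$$

By (4), $\|x\|_\infty\le R_0$. Thus no upper bound is active, and $x$ solves (1). The difference $z$ of two solutions satisfies $z_i(Mz)_i\le0$ for all $i$, so $z=0$.

The matrices $M+\Lambda$ are P-matrices, hence the method is well defined. Since $2\delta<1/7$, lemmas 5 and 3 show that every $[x^k]$ contains $x^*$.

By lemmas 4 and 5, no step is rejected once $\nu\ge24\cdot2^{16}\chi$. So $\nu\le2^{22}\chi$ throughout, and the last run continues indefinitely. In it $\mu\to0$, and therefore $[x^k]\to x^*$.

By (16), an accepted step gives $d([x^{k+1}])\le\varepsilon\mathbf 1$ as soon as

$$s\ge\log_2\frac{48\|M\|_\infty R^2}{c\,\varepsilon^2}.$$

This threshold is $O(L)$. By (6), $\log(1/\theta)\le\log(n\nu^2)=O(L)$ as well. Until the accuracy is reached, a run therefore makes $O(L/\alpha)=O(\sqrt n\,\nu\min\{\nu,\sqrt n\}L)$ steps. Summing over the powers of two up to $2^{22}\chi$ gives (3).

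A step uses lemma 2 at $N+1=O(\log(2+\kappa))$ points per component, at cost $O(L^{3/2})$ each. The remaining work consists of the factorization and $O(N)$ solves and products with $M$. □

**Remark 1** Existence and uniqueness are known; see [16]. The class of matrices in theorem 2 cannot be enlarged. If $M$ is not a P-matrix, then (1) fails to be uniquely solvable for some constant $\Phi$; see [7].

**Remark 2** A crude $c$ suffices, since only its logarithm enters (3). For an integer P-matrix one may take $c=n^{-2}\|M\|_\infty^{2-2n}$.

To see this, let $\|z\|_\infty=1$ and $t=\max_iz_i(Mz)_i$. For each $i$, some convex combination of $z_i$ and $(Mz)_i$ has modulus at most $\sqrt t$. So $\|(I-D+DM)z\|_\infty\le\sqrt t$ for a diagonal $D$ with $0\le D\le I$. The determinant of $I-D+DM$ is a convex combination of 1 and the principal minors of $M$, hence at least 1. Its cofactors have modulus at most $\|M\|_\infty^{n-1}$. Thus $1\le n\|M\|_\infty^{n-1}\sqrt t$.

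For a positive diagonal matrix $W$, the data $WM$ and $W\Phi$ define a problem with the same solution. For the matrices of theorem 1, a classical choice of $W$ removes the handicap and supplies $c$.

**Theorem 3** *Let $M$ be an H-matrix with positive diagonal, and let $\Phi$ be diagonal, continuous and increasing. Put*

$$v=\langle M\rangle^{-1}\mathbf 1,\qquad w=\langle M\rangle^{-T}\mathbf 1,\qquad W=\operatorname{diag}(w_i/v_i),\qquad c=\frac1{2n\|v\|_\infty}.$$

*Then $WM$ has handicap 0 and satisfies (4). Applied to $WM$ and $W\Phi$, with $R$ and $\varepsilon$ as in theorem 2, the method reaches diameter $\varepsilon$ after solving $O(\sqrt n\,L)$ linear systems. Here $L$ is formed with $WM$.*

**Proof** The vectors $v$ and $w$ are positive. Write $z_i=v_i\zeta_i$ and use $2|\zeta_i\zeta_j|\le\zeta_i^2+\zeta_j^2$. Then

$$z^TWMz\ge\frac12\sum_i\big(w_i(\langle M\rangle v)_i+v_i(\langle M\rangle^Tw)_i\big)\zeta_i^2=\frac12\sum_i(w_i+v_i)\zeta_i^2\ge\frac{\|z\|_\infty^2}{2\|v\|_\infty}.$$

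This gives (4) and $\kappa=0$ for $WM$. Now apply theorem 2. □

For a general P-matrix, let $\kappa^*$ be the infimum of the handicaps of all $WM$. It can be zero while $\kappa$ is exponential in $n$; see [8]. Following [8], we learn a scaling from failed runs. In place of the ellipsoid method used there, we halve one weight at a time, in the manner of [6].

For a matrix $Q$ as in lemma 4, let $\pi_{ij}(Q)$ be the largest product of the numbers $|Q_{pq}|/12$ along a walk of positive length from $i$ to $j$. Closed walks have products at most 1. So the maximum exists, and the Floyd–Warshall algorithm finds all $\pi_{ij}(Q)$ in $O(n^3)$ operations.

Put $G=2\sqrt{1+n\|M\|_\infty/c}$. The *scaled method* keeps weights $\omega_i$, initially equal to 1. Its runs use $WM$ and $W\Phi$ with $W=\operatorname{diag}(\omega_i^2)$, the constant $c\min_i\omega_i^2$, and the same $R$. After a rejection it finds a pair $(i,j)$ that maximizes $\pi_{ij}(Q)$ for the rejected step, and it halves $\omega_i$. If now $\omega_i<G^{-n}$, it doubles $\nu$ and resets all weights to 1. Otherwise $\nu$ is kept. Then a new run starts.

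**Theorem 4** *Under the assumptions of theorem 2, the scaled method produces nested enclosures converging to $x^*$. They reach diameter $\varepsilon$ after*

$$O\big(n^5L^2\sqrt{1+\kappa^*}\big)$$

*steps. Each of these needs a number of operations and function values polynomial in $n$ and $L$. Neither $\kappa^*$ nor a good scaling has to be known.*

**Proof** The enclosures are valid by lemmas 5 and 3. For $\Omega=\operatorname{diag}(\omega_i)$ we have

$$\mathcal Q(\Omega^2M)=\Omega\,\mathcal Q(M)\,\Omega^{-1},\qquad\pi_{ij}(\Omega Q\Omega^{-1})=\pi_{ij}(Q)\,\omega_i/\omega_j.$$

Let $g_{ij}$ be the supremum of $\pi_{ij}$ over $\mathcal Q(M)$. From (22) with coordinate vectors $a,b$, together with $\|Q\|_2\le\chi$ and (6), we get $g_{ij}\le2\chi\le G$.

Choose weights $\omega_i^*$ for which the handicap is at most $\kappa^*+1/2$. The same argument gives

$$g_{ij}\,\omega_i^*/\omega_j^*\le g^*:=2\sqrt{2+2\kappa^*}.$$

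So the numbers $g_{ij}/g^*$ have product at most 1 along every closed walk. Let $h_i$ be their largest product along a walk starting at $i$, where the empty walk has product 1. The maximum is attained without repeating an index. Hence

$$1\le h_i\le G^{n-1},\qquad h_i\ge g_{ij}h_j/g^*.$$

Suppose that $\nu\ge24\cdot2^{16}ng^*$, so that $\beta=\sqrt n$. If a step has $\pi_{ij}(Q)\le2g^*$ for all $i,j$, expand $a^TQE_k\cdots E_1Qb$ entrywise and use $\|a\|_1\|b\|_1\le n$. This gives (23) with $\gamma=24ng^*$, and the step is accepted by lemma 5.

After a rejection, the selected pair therefore satisfies $g_{ij}\omega_i/\omega_j>2g^*$. This implies $\omega_ih_i>2\omega_jh_j$. So the inequalities $\omega_ih_i\ge1$, which hold for unit weights, survive every halving. No weight falls below $G^{-n}$, and $\nu$ is not doubled again. Thus $\nu=O(n\sqrt{1+\kappa^*})$ throughout, and $\log\nu=O(L)$.

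For each $\nu$ there are $O(n^2\log G)=O(n^2L)$ runs. In particular there is a last run, and the enclosures converge. All weights used lie in $[G^{-n},1]$, so the logarithm (17) of each scaled problem is $O(nL)$. Until the accuracy is reached, a run therefore makes $O(n\nu\cdot nL)$ steps. Summation over $\nu$ gives the stated number of steps. Their cost is bounded as in theorem 2. □

## 4 Examples

The examples are analytic. We have made no numerical experiments, and the constants above have not been tuned for practical use.

**Example 1** Let $0<\lambda<1$,

$$M=\begin{pmatrix}1&-\lambda\\-\lambda&1\end{pmatrix},\qquad\varphi_1(t)=\varphi_2(t)=(t-1)^3-(1-\lambda).$$

The solution is $x^*=\mathbf 1$. Start (2) from $[\frac12,\frac32]^2$. Since $\varphi_i'(1)=0$, the derivative is enclosed in an interval $[0,g]$. Each step keeps the midpoint $\mathbf 1$ and multiplies the diameter by $(g+\lambda)/(g+1)\in[\lambda,1)$. This remains true if $g$ is updated in every step. So theorem 1 applies, but (2) needs at least

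$$\frac{\ln(1/\varepsilon)}{\ln(1/\lambda)}\ge\frac\lambda{1-\lambda}\ln\frac1\varepsilon$$

steps for $\varepsilon<1$. In theorem 2 we have $\kappa=0$ and may take $c=1-\lambda$ and $R=3/2$. The number of steps is then $O\big(\log\frac2{(1-\lambda)\varepsilon}\big)$.

**Example 2** The matrix

$$C=\begin{pmatrix}1&4&-1\\-1&1&4\\4&-1&1\end{pmatrix}$$

has principal minors 1, 5 and 76, so it is a P-matrix. By [8, proposition 1.6], no positive row scaling makes it positive semidefinite. Let $\kappa_0$ be its handicap and $c_0$ its P-matrix constant, and put $t=4\kappa_0+1$.

Let $M=\operatorname{diag}(C,\dots,C)+B\in\mathbb R^{n\times n}$, where $B$ has zero diagonal blocks and $\|B\|_2\le c_0/(6(1+t))$. For $B=0$ the expression

$$z^TMz+t\sum_i\big(z_i(Mz)_i\big)_+$$

is at least $\frac{c_0}3\|z\|_2^2$. The matrix $B$ changes it by at most $(1+t)\|B\|_2\|z\|_2^2\le\frac{c_0}6\|z\|_2^2$. Hence $\kappa\le t/4$, and (4) holds with $c=c_0/(6(1+t)n)$.

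Since $C$ is a principal submatrix, no positive row scaling makes $M$ positive semidefinite. By theorem 3, $M$ is not an H-matrix, so theorem 1 does not apply. Theorem 2 gives an enclosure of diameter $\varepsilon$ after $O(\sqrt n\log(2nR/\varepsilon))$ linear systems. This holds for all continuous increasing $\varphi_i$, including roots, exponentials and singular functions such as Cantor's.
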